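# An Approximation Scheme for Multi-Mode Capacitated Lot Sizing with Carbon Emission Constraints, Banking and Borrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single item lot sizing with an arbitrary number of capacitated resources, nonnegative setup, production and holding costs, and carbon emissions that are linear in production. Emissions are charged to one carbon account with arbitrary banking and borrowing limits, and all data may vary over time. The model contains the periodic problem of Koca and Köksalan (2021) and the capacitated versions of the cumulative and global problems of Absi et al. (2013). We give a polynomial time approximation scheme that satisfies every demand, capacity and emission constraint exactly. For $M$ resources and $T$ periods, it runs in $(MT)^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$ time, up to a polynomial factor in the input length. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(1/\varepsilon)$, even for a single period.

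**Keywords:** Capacitated lot sizing, Carbon emission constraints, Banking and borrowing, Multi-mode, Approximation scheme

## 1 Introduction

A carbon regulation specifies how much a company may emit and when it has to comply. Some rules apply to each period separately. Others let the company save unused allowances, or run a deficit until the next compliance date. Such rules link production decisions over time through a carbon balance as well as through inventory.

Benjaafar et al. (2012) bring several emission regulations into lot sizing models. Helmrich et al. (2015) show that uncapacitated lot sizing with one cap on total emissions is NP-Hard, and give a fully polynomial time approximation scheme (FPTAS). Absi et al. (2013) instead bound the average emission per unit produced, so that clean resources can offset dirty ones. With uncapacitated resources, their periodic problem is polynomially solvable, while their cumulative, global and rolling problems are NP-Hard. Absi et al. (2016) add emissions caused by setups to the periodic problem.

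Koca and Köksalan (2021, 2023) introduce resource capacities into the periodic model. They prove that the resulting problem, CLS-PC, is NP-Hard. They solve it in polynomial time when the number of resources is fixed and the resource and emission data are time-invariant. For an unrestricted number of resources, they suggest approximating the production cost function as a research direction. Without emission constraints, capacitated lot sizing has an FPTAS (van Hoesel and Wagelmans, 2001). We know of no published approximation guarantee for CLS-PC or for its cumulative and global counterparts.

In this paper, we determine how well these problems can be approximated. We treat them as special cases of a model with linear emissions and one carbon account whose balance has time-dependent lower and upper limits. For nonnegative costs, we give a polynomial time approximation scheme (PTAS) that violates no constraint (Theorem 4). We also show that there is no FPTAS unless P = NP. Under the Exponential Time Hypothesis (ETH), the exponent of our running time is optimal up to a factor $O(\log^2(2/\varepsilon))$ (Theorem 1).

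The main difficulty is that a partial solution carries two quantities, inventory and carbon balance, and rounding either one can destroy feasibility. A dynamic program over rounded costs can keep only one of them exact. We therefore deform an optimal solution continuously toward a solution whose setups have a short description. If a constraint blocks the deformation, it fixes one of the two quantities at some point in time, and the dynamic program can restart there.

Several ingredients have precedents. Enumerating expensive items and solving a linear program for the others goes back to Frieze and Clarke (1984); see Grobben et al. (2025) for mixed-integer programs. Those schemes need a fixed number of constraints, whereas ours grows with the horizon. Combining two solutions through a few cuts is used for budgeted matching by Berger et al. (2011) and, with a measure splitting theorem, by Grandoni et al. (2014). Our restart points generalize the regeneration points of Florian and Klein (1971). Our lower bound adapts the argument of Kulik and Shachnai (2010) for the two-dimensional knapsack problem.

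Section 2 formulates the problem. Section 3 proves the lower bound and three structural properties, and Section 4 develops the dynamic program. We apply it to a relaxation without inventory constraints in Section 5, and use the outcome to solve the general problem in Section 6. Section 7 concludes.

## 2 Problem Definition and Formulation

There are $T$ periods and $M$ resources. Period $t$ has demand $d_t$ and unit holding cost $h_t$. In that period, resource $m$ has setup cost $f_t^m$, unit cost $p_t^m$ and capacity $C_t^m$. These data are nonnegative rationals.

Each unit produced emits $e_t^m$ and earns an allowance $E_t^{max}$, so its net emission is $\bar e_t^m=e_t^m-E_t^{max}$. The company also receives a lump allowance $a_t$. Its carbon balance $b_t$ must lie between a borrowing limit $L_t$ and a banking limit $U_t$, and surplus allowances may be discarded. These data are rational, except that $L_t=-\infty$ and $U_t=\infty$ are allowed.

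With production quantities $x$, setups $y$ and inventories $s$, the capacitated lot sizing problem with banking and borrowing (CLS-BB) is

$$
\begin{aligned}
\min\ & \sum_{t=1}^T\sum_{m=1}^M (f_t^m y_t^m+p_t^m x_t^m)+\sum_{t=1}^T h_ts_t\\
\text{s.t. } & s_t=s_{t-1}+\sum_{m} x_t^m-d_t,\qquad s_t\ge 0, && t=1,\dots,T,\\
& b_t\le b_{t-1}+a_t-\sum_{m}\bar e_t^m x_t^m,\qquad L_t\le b_t\le U_t, && t=1,\dots,T,\\
& 0\le x_t^m\le C_t^m y_t^m,\qquad y_t^m\in\{0,1\}, && \text{for all } m,t,\\
& s_0=b_0=0.
\end{aligned}
$$

With $a_t=0$ for all $t$, we obtain three of the constraint types of Absi et al. (2013):

- **Periodic:** $L_t=U_t=0$ for all $t$. This is CLS-PC.
- **Cumulative:** $L_t=0$ and $U_t=\infty$ for all $t$.
- **Global:** $L_T=0$, and all other limits are infinite.

Other choices describe annual compliance dates, limited borrowing, and balances that expire on given dates. Taking $E_t^{max}=0$ gives absolute caps $a_t$.

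It is convenient to consider one resource at a time. We divide each period into $M$ **steps**, one per resource, and number the steps $1,\dots,n$, where $n=MT$. We may assume $n\ge2$. Step $l$ inherits the data $f_l,p_l,C_l,\bar e_l$ of its resource. The last step of a period inherits $d,h,a,L,U$ from that period. The other steps have $d=h=a=0$ and infinite limits. **Position** $l$ is the moment after step $l$.

Let $\Gamma$ be the sum of the absolute values of all finite limits, all $a_l$ and all $\bar e_lC_l$. If allowances are discarded only when a banking limit forces it, then $|b_l|\le\Gamma$. We can therefore replace the infinite limits by $\pm\Gamma$.

**Definition 1.** A **plan** on $(i,j]$ consists of **states** $z_l=(s_l,b_l)$ for $i\le l\le j$ and decisions $x_l,y_l,w_l$ for $i<l\le j$. For $i<l\le j$, they satisfy

$$
\begin{gathered}
s_l=s_{l-1}+x_l-d_l,\qquad b_l=b_{l-1}+a_l-\bar e_lx_l-w_l,\\
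0\le x_l\le C_ly_l,\quad y_l\in\{0,1\},\quad w_l\ge0,\quad L_l\le b_l\le U_l,\quad s_l\ge0 .
\end{gathered}
$$

Its **open set** is $\{l:y_l=1\}$, and its **cost** is

$$\sum_{i<l\le j}(1+f_ly_l+p_lx_l+h_ls_l).$$

Two plans on $(i,j]$ are **equivalent** if they have the same initial state and the same final state.

The artificial unit cost per step will be made negligible by scaling.

We also use a relaxation, CLS-BB0, which omits the constraints $s_l\ge0$ and the holding costs. Its plans are called **relaxed plans**. Adding a constant to all inventories of a relaxed plan changes neither its feasibility nor its cost.

## 3 Complexity and Structural Properties of Solutions

We first establish a limit on any approximation scheme. Let $|I|$ denote the input length.

**Theorem 1.** *Single period CLS-PC has no FPTAS unless P = NP. For any computable function $\Phi$, it has no $(1+\varepsilon)$-approximation scheme with running time $\Phi(1/\varepsilon)|I|^{O(1)}$ unless FPT = W[1], and none with running time $\Phi(1/\varepsilon)|I|^{o(1/\varepsilon)}$ unless ETH fails.*

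*Proof.* The $k$-SUM problem asks whether some $k$ of the integers $\alpha_1,\dots,\alpha_N$ sum to zero. It is NP-Hard, and it is W[1]-hard with parameter $k$ (Downey and Fellows, 1995). Under ETH it has no $\Phi(k)|I|^{o(k)}$ algorithm (Pătraşcu and Williams, 2010).

Let $A=\max\{1,|\alpha_1|,\dots,|\alpha_N|\}$ and $Q=(k+2)A$. The demand is $kQ$, and unit and holding costs are zero. For each $m$, create a resource with

$$f^m=1,\qquad C^m=Q+\alpha_m,\qquad \bar e^m=\alpha_m/C^m\in(-1,1).$$

One more resource, with setup cost $k+1$, capacity $kQ$ and net emission zero, ensures feasibility.

If $k$ of the integers sum to zero, running their resources at capacity gives a solution of cost $k$.

Conversely, suppose a solution of cost at most $k$ opens the set $S$. Since $(k-1)(Q+A)<kQ$, we have $|S|=k$. Put $\alpha(S)=\sum_{m\in S}\alpha_m$. Meeting demand requires $\alpha(S)\ge0$ and leaves at most $\alpha(S)$ units of capacity unused. The net emission at full capacity is $\alpha(S)$, and each unused unit reduces it by less than one. The emission constraint therefore forces $\alpha(S)=0$.

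Hence an approximation with $\varepsilon=1/(k+1)$ decides $k$-SUM. □

We next give three ways of modifying plans. The first replaces a complicated set of reachable states by a polygon with $O(n)$ sides, at twice the cost.

Let $\lambda_1<\dots<\lambda_N$ be the distinct numbers among $0,\bar e_1,\dots,\bar e_n$. Put $\mu_0=(-1,0)$, $\mu_k=(\lambda_k,1)$ for $1\le k\le N$, and $\mu_{N+1}=(1,0)$. The **envelope** of a nonempty compact set $Y$ of states at position $j$ is

$$\operatorname{env}(Y)=\Big\{z=(s,b):\ b\ge L_j,\ \ \mu_k\cdot z\le\max_{z'\in Y}\mu_k\cdot z'\ \text{ for } 0\le k\le N+1\Big\}.$$

The envelope of the empty set is empty.

**Property 1.** *In either CLS-BB or CLS-BB0, let $i<j$ and fix an initial state $z_i$. If every state of $Y$ can be reached by a plan on $(i,j]$ of cost at most $c$, then every state of $\operatorname{env}(Y)$ can be reached at cost at most $2c$. Given plans attaining the maxima above, such a plan is found by one linear program.*

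*Proof.* Let $z^k=(s^k,b^k)$ maximize $\mu_k$ over $Y$, and let $z=(s,b)\in\operatorname{env}(Y)$. Since $s^0\le s\le s^{N+1}$, some $k$ satisfies $s^k\le s\le s^{k+1}$. For $1\le k'\le k$,

$$\mu_{k'}\cdot(z-z^k)=\mu_k\cdot(z-z^k)+(\lambda_{k'}-\lambda_k)(s-s^k)\le0,$$

and also $\mu_0\cdot(z-z^k)\le0$. Symmetrically, $\mu_{k'}\cdot(z-z^{k+1})\le0$ for $k'\ge k+1$. Thus $z$ belongs to every half-plane that contains both $z^k$ and $z^{k+1}$ and has one of the outer normals $\mu_0,\dots,\mu_{N+1}$.

Take the plans reaching $z^k$ and $z^{k+1}$, and open the union of their open sets. Bound each $x_l$ above by the larger of its two values. In CLS-BB, do the same for each $s_l$. Every plan with this open set and within these bounds costs at most $2c$.

We claim that the states reached by such plans at a position $l>i$ form a set

$$\{(s,b):s\in J_l,\ L_l\le b\le\varphi_l(s)\},$$

where $J_l$ is a compact interval and $\varphi_l$ is concave and piecewise linear with slopes among $-\lambda_1,\dots,-\lambda_N$. This follows by induction, starting from $J_i=\{s_i\}$ and $\varphi_i(s_i)=b_i$. Production in step $l$ inserts a piece of slope $-\bar e_l$. Demand and allowances translate the graph. The banking limit replaces $\varphi$ by $\min\{\varphi,U_l\}$. The remaining constraints shorten the interval.

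The reachable set at $j$ is therefore described by $b\ge L_j$ and half-planes with normals among $\mu_0,\dots,\mu_{N+1}$. It contains $z^k$ and $z^{k+1}$, so it contains $z$. □

The other two properties concern relaxed plans. Given a threshold $\Delta>0$, call step $l$ **heavy** if $f_l>\Delta$, and **light** otherwise.

**Property 2.** *Given $\Delta$, one can compute in polynomial time a list $\mathcal A$ of $O(n^2)$ sets of light steps with the following property. Every relaxed plan on $(i,j]$ has an equivalent relaxed plan, with the same open heavy steps and cost at most $3\Delta$ higher, for which some $q\in[i,j]$ satisfies:*

*(a) $q=j$ or $b_q\in\{L_q,U_q\}$;*

*(b) the open light steps in $(i,q]$ are $A\cap(i,q]$ for some $A\in\mathcal A$.*

*The mirror statement also holds, with $q=i$ in place of $q=j$ and $(q,j]$ in place of $(i,q]$.*

*Proof.* All sums in this proof range over light steps. Put $v_l=(C_l,\bar e_lC_l)$ and $\gamma_l=f_l+p_lC_l$. A basis is a set $B$ of at most two light steps whose vectors form a basis of the span of all the $v_l$.

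Perturb $\gamma_l$ to $\gamma_l+\eta^l$. For a basis $B$ and a light step $l\notin B$, write $v_l=\sum_{k\in B}\beta_{lk}v_k$. The reduced cost

$$\gamma_l+\eta^l-\sum_{k\in B}\beta_{lk}(\gamma_k+\eta^k)$$

is a nonzero polynomial in $\eta$. Fix $\eta>0$ so small that each such polynomial has the sign of its lowest-order nonzero coefficient. Let $A_B$ consist of $B$ and the light steps with negative reduced cost, and let $\mathcal A$ be the list of all $A_B$.

For the given plan, put $\bar u_l=x_l/C_l$, with $\bar u_l=0$ if $C_l=0$ or $l\notin(i,j]$. For $\theta\in[i,j]$, let $\tau_l=\min\{1,\max\{0,\theta-l+1\}\}$ if $l\in(i,j]$, and $\tau_l=0$ otherwise. Consider

$$\min\Big\{\sum_l(\gamma_l+\eta^l)u_l:\ \sum_lu_lv_l=\sum_l\tau_l\bar u_lv_l,\ \ 0\le u_l\le\tau_l\Big\}.\tag{1}$$

The point $u_l=\tau_l\bar u_l$ is feasible. For an optimal basis $B$, complementary slackness forces $u_l=\tau_l$ on $A_B\setminus B$ and $u_l=0$ outside $A_B$. The optimum $u(\theta)$ is thus unique. It is also optimal for $\eta=0$, since the reduced costs keep their signs or become zero.

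Each basis gives a continuous formula for $u(\theta)$, valid on the closed set of $\theta$ where that formula is feasible. Finitely many such sets cover $[i,j]$, so $u(\theta)$ is continuous.

Now let each light step produce $C_l\big(u_l(\theta)+(1-\tau_l)\bar u_l\big)$, and leave the heavy steps and all $w_l$ unchanged. Capacities are respected. At $\theta=i$ we have the original quantities. By the equations in (1), the states at positions $l\ge\theta$ are always the original ones.

Increase $\theta$ as long as the balance limits hold. If we reach $\theta=j$, put $q=j$. Otherwise, the limit at some position $q$ is violated for parameter values arbitrarily close above $\theta$. That limit is tight at $\theta$, and $i<q\le\theta$. This proves (a).

Let $B$ be optimal at the final $\theta$. Among the light steps in $(i,\lfloor\theta\rfloor]$, open exactly those in $A_B$. Open step $\lfloor\theta\rfloor+1$ if it is light and at most $j$, and keep all other setups. This proves (b).

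A light step up to $\lfloor\theta\rfloor+1$ that uses a fraction $u$ of its capacity now has setup and production cost $\gamma_lu$. There are at most three exceptions, namely the steps of $B$ and step $\lfloor\theta\rfloor+1$, and each costs at most $\Delta$ more. By optimality in (1), the sum of the terms $\gamma_lu$ is at most the sum of $\gamma_l\bar u_l$ over the same steps. The latter is at most their original setup and production cost.

For the mirror statement, use $\tau_l=\min\{1,\max\{0,l-\theta\}\}$ and decrease $\theta$ from $j$. □

A convex combination of two plans may pay the setups of both. For relaxed plans, we can move from one plan to another much more cheaply.

Call a set $S$ a **$k$-splice** of $O$ and $O'$ if the steps can be divided into at most $k$ intervals such that, within each interval, membership of $l$ in $S$ depends only on whether $l\in O$, whether $l\in O'$, and whether $\bar e_l>0$. Two sets have $n^{O(k)}$ such splices, and these can be enumerated.

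We use the theorem of Hobby and Rice (1965): for integrable real functions $F_1,\dots,F_k$ on $[0,1]$, there is a function $\xi:[0,1]\to\{-1,1\}$ with at most $k$ sign changes such that $\int\xi F_1=\dots=\int\xi F_k=0$. It is needed only in the analysis.

**Property 3.** *Let $\pi,\pi'$ be relaxed plans on $(i,j]$ with the same initial state, the same final balance and the same open heavy steps. Let their costs be $c,c'$, their open sets $O,O'$, and their final states $z_j,z'_j$. For every integer $r\ge1$, there are relaxed plans $\pi^\theta$, $0\le\theta\le1$, with $\pi^0=\pi$ and $\pi^1=\pi'$, such that:*

*(a) the states are continuous in $\theta$, the initial state is fixed, and the final state is $(1-\theta)z_j+\theta z'_j$;*

*(b) the cost of $\pi^\theta$ is at most $\max\{c,c'\}+2^{-r}(c+c')+6r\Delta$;*

*(c) the open set of $\pi^\theta$ is a $(12r+1)$-splice of $O$ and $O'$.*

*Proof.* We first schedule the changes from $\pi$ to $\pi'$ so that any portion of them preserves the balance limits.

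For each variable $u$ among the $x_l$ and $w_l$, let $\kappa_u$ be the effect of its change on the balance. Thus $\kappa_u=-\bar e_l(x'_l-x_l)$ for $x_l$, and $\kappa_u=-(w'_l-w_l)$ for $w_l$. These numbers sum to zero.

Place the variables in a positive queue, where $\kappa_u\ge0$, and a negative queue, where $\kappa_u\le0$. Order each queue by step. For $l\in O\setminus O'$, put $x_l$ in the positive queue exactly when $\bar e_l>0$. For $l\in O'\setminus O$, put it in the negative queue exactly when $\bar e_l>0$. These rules agree with the signs of $\kappa_u$. Other ties are broken arbitrarily.

Give every variable a progress value that moves from 0 to 1. If the first unfinished variable of a queue has $\kappa_u=0$, move it alone. Otherwise, move the first unfinished variables of both queues, at speeds $1/|\kappa_u|$, until one finishes. Since $\sum_u\kappa_u=0$, this exhausts both queues.

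Rescale time to $[0,1]$, and let $\phi_u(\tau)$ be the progress of $u$ at time $\tau$. The **window** of $u$ is the time interval from the start to the end of its move. Within a queue, the windows occur in order and have disjoint interiors.

At time $\tau$, the sum of $|\kappa_u|\phi_u(\tau)$ has the same value $\rho(\tau)$ in both queues. Let $\kappa_l^+$ and $\kappa_l^-$ be the totals of $|\kappa_u|$ in the two queues over the steps up to $l$. Then

$$\psi_l(\tau):=\sum_{u\text{ of a step}\le l}\kappa_u\phi_u(\tau)=\min\{\rho(\tau),\kappa_l^+\}-\min\{\rho(\tau),\kappa_l^-\}$$

moves monotonically from $0$ to $b'_l-b_l$.

For a piecewise constant function $\chi:[0,1]\to[0,1]$, move each variable $u$ the fraction $\theta_u=\int\chi\,d\phi_u$ of the way from $\pi$ to $\pi'$. The balance at $l$ becomes $b_l+\int\chi\,d\psi_l$, which lies between $b_l$ and $b'_l$. Write $\theta_l$ and $\phi_l$ for the quantities belonging to $x_l$. Open step $l$ if $l\in O$ and $\theta_l<1$, or if $l\in O'$ and $\theta_l>0$. Every $\chi$ now gives a relaxed plan.

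It remains to choose $\chi$. Let $c_l,c'_l$ be the costs of step $l$ in the two plans, and consider the three densities

$$\sum_l(x'_l-x_l)\dot\phi_l,\qquad\sum_lc_l\dot\phi_l,\qquad\sum_lc'_l\dot\phi_l,$$

where a dot denotes the time derivative. By the Hobby–Rice theorem, three cuts divide $[0,1]$ into two sets that halve all three integrals. Apply the theorem again to the densities restricted to each set, and continue to depth $r$. This gives sets $Q_1,\dots,Q_{2^r}$, listed in the order of the leaves of the recursion tree. Each carries a fraction $2^{-r}$ of each integral.

For $\theta=(k-1+\nu)2^{-r}$ with $0\le\nu\le1$, let $\chi$ equal 1 on $Q_1\cup\dots\cup Q_{k-1}$, equal $\nu$ on $Q_k$, and equal 0 elsewhere. This defines $\pi^\theta$, and the first density gives (a). The function $\chi$ is determined by the $r$ divisions on the path from the root to $Q_k$. It is therefore constant between at most $3r$ cuts.

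The other two densities give

$$\sum_l\big((1-\theta_l)c_l+\theta_lc'_l\big)=(1-\theta)c+\theta c'.$$

The actual cost of step $l$ exceeds its term in this sum only if $l\in O\triangle O'$ and $0<\theta_l<1$. The excess is then at most $f_l\le\min\{\Delta,c_l+c'_l\}$. At most $6r$ windows have a cut in their interior, and their steps contribute at most $6r\Delta$. Every other step with an excess has its window in $Q_k$, apart from endpoints. These steps contribute at most $2^{-r}(c+c')$ in total. This proves (b).

Finally, record for each variable whether $\theta_u$ is zero, one or fractional. Along a queue, each cut causes at most two changes in this record. So the steps can be divided into at most $12r+1$ intervals on which the record of each queue is constant. Steps in $O\cap O'$ are always open, and steps outside $O\cup O'$ are always closed. For the remaining steps, the queue is determined by membership in $O$ and by whether $\bar e_l>0$. This proves (c). □

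## 4 A Dynamic Program Based on a Catalog of Open Sets

This section applies to both CLS-BB and CLS-BB0. Fix a positive integer cost bound $K$. The dynamic program restarts at certain sets of states, called **gates**, and compares states on the same gate by a **score**.

- In CLS-BB0, the gates at position $l\ge1$ are the lines $b=L_l$ and $b=U_l$. The score is either $s$ on all gates or $-s$ on all gates.
- In CLS-BB, fix $\sigma>0$ with $1/\sigma$ an integer. The gates at position $1\le l<n$ are the line $s=0$ and, if $h_l>0$, the lines $h_ls=\sigma,2\sigma,\dots,4K$. All states at position $n$ form one gate. The score is $b$.

Higher scores dominate lower ones in the following sense. If a plan starts on a gate, it can be copied to start from any state of that gate with a higher score. The copy has the same open set and step costs, and it visits the same gates with scores at least as high. In CLS-BB0, we translate the inventories. In CLS-BB, we discard the extra allowances in the first step.

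**Definition 2.** A family $\mathcal F$ of sets of steps is a **$\delta$-catalog** if the following holds for every $W\in\{1,4,16,\dots\}$ with $W\le4K$. Every plan on an interval $(i,j]$ of cost at most $W$ has an equivalent plan of cost at most $\delta W$ higher, for which some $q\in[i,j]$ satisfies:

(a) $q=j$ or $z_q$ lies on a gate;

(b) the open set on $(i,q]$ belongs to $\mathcal F$.

Fix a $\delta$-catalog, where $1/\delta\ge8$ is an integer. Let $\mathcal F^+$ consist of the empty set and the members of $\mathcal F$ with at most one step added.

### 4.1 Decomposition into stretches

A **stretch of height $k$** is a plan formed by consecutive blocks numbered $0,\dots,k$. Block $g$ has its open set in $\mathcal F^+$ and costs at most $2\cdot4^g$. The last block is nonempty, while the others may be empty.

A catalog may stop at a gate very early and still add $\delta W$ to the cost. Letting the blocks grow geometrically ensures that enough of the plan has been completed to pay for this.

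**Property 4.** *Every plan of cost $c\le K$ has an equivalent plan of cost at most $(1+11\delta)c$ that is a concatenation of stretches. Every stretch but possibly the last ends on a gate, and the heights $k_1,k_2,\dots$ satisfy $\sum_\nu4^{k_\nu}\le8c$.*

*Proof.* We remove stretches from the left. Suppose the remaining plan is on $(i,j]$, with $i<j$, and costs at most $c$. Put $j_{-1}=i$. For $g\ge0$, let $j_g$ be the last position in $[i,j]$ such that this plan costs at most $4^g$ on $(i,j_g]$. If $j_g>j_{g-1}$, then

$$\text{the cost on }(i,j_{g-1}+1]\text{ exceeds }4^{g-1}.\tag{2}$$

For $g=0$, this holds because each step costs at least one. In particular, $4^g\le4K$.

Consider $g=0,1,\dots$ in turn. If $j_g=j_{g-1}$, block $g$ is empty. Otherwise, keep step $j_{g-1}+1$ unchanged, and apply Definition 2 to the plan on $(j_{g-1}+1,j_g]$ with $W=4^g$. If it returns position $q$, block $g$ is the resulting plan on $(j_{g-1},q]$. Stop when $q<j_g$ or $q=j$, and let $k$ be the current value of $g$. The blocks form a stretch of height $k$ that ends on a gate or at $j$.

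Only the last modification can affect the new remainder. By (2), the cost of the remainder falls by at least $4^{k-1}-\delta4^k\ge4^k/8$. Summing over the stretches gives $\sum_\nu4^{k_\nu}\le8c$.

Creating a stretch of height $k$ raises the total cost by at most $\delta\sum_{g\le k}4^g\le\frac43\delta4^k$. The total increase is at most $11\delta c$. □

### 4.2 The algorithm

A stretch can have about $\log_4K$ blocks, too many to enumerate in polynomial time. We enumerate only the last $\ell=\lceil\log_4(1/\delta)\rceil$ blocks. The earlier ones are cheap enough to be replaced by envelopes.

For a polygon $E$ of states at position $j'$, let $R(E,j',j,O,\gamma)$ be the set of final states of plans on $(j',j]$ that start in $E$, have open set $O$, and cost at most $\gamma$. Linear optimization over this set is a linear program. Put $\omega_{-1}=0$ and $\omega_g=8\cdot4^g$ for $g\ge0$.

A **label** is a multiple of $\delta$ in $[0,12K]$. For each gate and label, a table stores the state of highest score offered so far, together with a plan reaching it.

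**Algorithm 1.** *Input:* a starting position, a starting state and a $\delta$-catalog.

Create an initial entry for the starting state with label zero. Process the entries in increasing order of position. For an entry with position $i$, state $z$ and label $c_0$, do the following.

1. Set $E_{g,i}=\{z\}$ for all $g\ge-1$, and $E_{-1,j}=\emptyset$ for $j>i$.
2. For $g=0,\dots,\lfloor\log_4(4K)\rfloor$ and $j>i$, compute
$$E_{g,j}=\operatorname{env}\Big(\bigcup_{i\le j'\le j}\ \bigcup_{O\in\mathcal F^+}R(E_{g-1,j'},j',j,O,2\cdot4^g)\Big).$$
3. Consider every computed $E_{g,j'}$, every gate at a position $j>j'$, every union $O$ of $\ell$ members of $\mathcal F^+$, and every label $\gamma$. Maximize the score over the intersection of the gate with $R(E_{g,j'},j',j,O,\gamma)$. Offer the maximizer, if there is one, to that gate with label $c_0+\omega_g+\gamma$, provided this is at most $12K$.

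**Theorem 2.** *Suppose there are $G$ gates. Algorithm 1 solves $(n|\mathcal F|)^{O(\log(1/\delta))}(GK/\delta)^{O(1)}$ linear programs, and its table contains $O(GK/\delta)$ plans. For every nonempty plan from the starting state that costs $c\le K$ and ends on a gate, the table contains a plan of cost at most $(1+83\delta)c$ that ends on the same gate with a score at least as high.*

*Proof.* The counts follow from the description.

Every state in $E_{g,j}$ can be reached from $z$ at cost at most $\omega_g$. This follows by induction from Property 1, because

$$2(\omega_{g-1}+2\cdot4^g)\le\omega_g .$$

We keep plans for the maximizers defining each envelope, so Property 1 also constructs the plans. Thus every table entry has a plan whose cost is at most its label.

Now take a stretch of height $k$ and cost $c'$ that starts at the state of an entry and ends on a gate. Put $g=\max\{-1,k-\ell\}$, and let $j'$ be the position after blocks $0,\dots,g$. By induction on the blocks, the state there belongs to $E_{g,j'}$. At most $\ell$ blocks remain. Step 3 therefore considers their open set, with a label $\gamma$ between their cost and $c'+\delta$. It offers a state on the same gate with a score at least as high, and the label increases by at most

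$$\omega_g+c'+\delta\le c'+9\delta4^k.$$

Apply this to the successive stretches from Property 4. At each gate, use dominance to copy the next stretch to the stored state. The final label is at most

$$(1+11\delta)c+9\delta\cdot8c=(1+83\delta)c\le12K,$$

so none of these offers is discarded for exceeding the label range. □

## 5 CLS-BB with No Inventory Constraints (CLS-BB0)

Property 2 gives a catalog for CLS-BB0. Take $\Delta=\delta W/3$. A plan of cost at most $W$ opens at most $3/\delta$ heavy steps. Hence the sets

$$H\cup(A\cap(i,q]),\qquad |H|\le3/\delta,\quad A\in\mathcal A,\quad 0\le i\le q\le n,$$

form a $\delta$-catalog when collected over all thresholds. There are at most $n+1$ different sets of light steps, so this catalog has size $n^{O(1/\delta)}$.

Theorem 2 can therefore be used to find nearly cheapest ways of producing at least, or at most, a given amount between two gates. We now use these plans to reproduce the endpoints of every relaxed plan exactly.

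**Theorem 3.** *Let $1/\sigma\ge200$ be an integer, and put $r=\lceil\log_2(1/\sigma)\rceil$. With $n^{O(r/\sigma)}K^{O(1)}$ linear programs, one can construct a family $\mathcal C$ of $n^{O(r/\sigma)}K^{O(1)}$ sets with the following property. Let $W\le4K$ be a power of four, and define heavy steps by $\Delta=\sigma W/r$. Every relaxed plan of cost at most $W$ has an equivalent relaxed plan that has its open set in $\mathcal C$, opens the same heavy steps, and costs at most $182\sigma W$ more.*

*Proof.* For each $W$, consider every set $H$ of at most $r/\sigma$ heavy steps. Modify the instance by giving all heavy steps zero setup cost, and giving those outside $H$ zero capacity.

For each position $q\ge1$ and each $b\in\{L_q,U_q\}$, run Algorithm 1 on this instance of CLS-BB0 from the state $(0,b)$. Use accuracy $\sigma$, cost bound $8K$, and each of the two scores. In every resulting plan, reset the heavy setups so that exactly the steps of $H$ in its interval are open. Call these the **extreme plans**. They are relaxed plans of the original instance.

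Let $\mathcal C$ consist, over all $W$, of the unions of the following sets, any of which may be omitted:

- a set of at most $r/\sigma$ heavy steps;
- two sets, each the intersection of a member of $\mathcal A$ with an interval;
- a $(12r+1)$-splice of the open sets of two extreme plans.

The stated counts follow from Theorem 2 and the bound on the number of splices.

Take a relaxed plan on $(i,j]$ of cost at most $W$. Its set $H$ of open heavy steps has size at most $r/\sigma$. Apply Property 2 to obtain a position $q$. Then apply the mirror statement on $(q,j]$ to obtain a position $q'$. The cost increases by at most $6\Delta\le6\sigma W$. If $q'=q$, we are done.

Otherwise, the middle part on $(q,q']$ starts and ends on gates, and costs at most $(1+6\sigma)W\le2W\le8K$. Apply Theorem 2 to the modified instance for $H$, and translate inventories. We obtain two extreme plans with the same initial state, final balance and open heavy steps as the middle part. One ends with at least as much inventory as the middle part, and the other with at most as much.

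Each costs at most $83\sigma\cdot2W=166\sigma W$ more than the middle part, and hence at most $2W$. By Property 3, some plan between them is equivalent to the middle part. Its open set is a $(12r+1)$-splice, and the further increase in cost is at most

$$2^{-r}\cdot4W+6r\Delta\le10\sigma W.$$

Substituting it for the middle part gives an open set in $\mathcal C$. The total increase is at most $(6+166+10)\sigma W$. □

## 6 CLS-BB

The replacement plan of Theorem 3 may have negative inventories or large holding costs. We therefore approach it continuously and stop when an inventory first reaches a gate. Doing this one step at a time ensures that the open set before the stopping position can still be enumerated.

**Property 5.** *Let $1/\delta\ge8$ be an integer, and define the gates of CLS-BB with $\sigma=\delta/200$. A $\delta$-catalog for CLS-BB of size $n^{O(\delta^{-1}\log(1/\delta))}K^{O(1)}$ can be constructed from the family $\mathcal C$ of Theorem 3.*

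*Proof.* Let $\mathcal C^+$ consist of the members of $\mathcal C$ with at most one step added. Let $\mathcal F$ consist of all intersections of an interval with a $(12r+1)$-splice of two members of $\mathcal C^+$. This family has the stated size.

Take a plan $\pi$ on $(i,j]$ of cost at most $W$, where $W\le4K$ is a power of four, and put $\Delta=\sigma W/r$. If a state at a position strictly between $i$ and $j$ lies on a gate, it suffices to treat the part up to the first such position. We may thus assume there is none.

Regard $\pi$ as a relaxed plan. For $i\le m\le j$, form $\pi_m$ by replacing its part on $(i,m]$ according to Theorem 3 and keeping the rest. Then $\pi_i=\pi$, and the relaxed cost of each $\pi_m$ exceeds that of $\pi$ by at most $182\sigma W$.

The restrictions of $\pi_m$ and $\pi_{m+1}$ to $(i,m+1]$ are equivalent. They open the same heavy steps, have open sets in $\mathcal C^+$, and cost at most $2W$. Connect them by Property 3, leaving the later steps unchanged. During this connection, the states at positions $m+1,\dots,j$ remain those of $\pi$.

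Joining the connections gives a path of equivalent relaxed plans from $\pi$ to $\pi_j$, along which the states vary continuously. Every plan on the path has relaxed cost at most $192\sigma W$ above that of $\pi$.

Follow the path until, for the first time, a state at some position $q$ with $i<q<j$ lies on a gate. If this happens between $\pi_m$ and $\pi_{m+1}$, then $q\le m$, because the later states are those of $\pi$. By Property 3(c), the open set on $(i,q]$ belongs to $\mathcal F$. If no gate is reached, stop at $\pi_j$ and put $q=j$. Its open set belongs to $\mathcal C\subseteq\mathcal F$.

No inventory has crossed a gate when we stop. Since $s=0$ is a gate, all inventories are nonnegative, and we have a plan of CLS-BB. Each original holding cost $h_ls_l$ was below $4K$, so the spacing of the gates ensures that it has increased by at most $\sigma$.

There are at most $W$ steps, since each costs at least one. The total increase in cost is therefore at most $193\sigma W\le\delta W$. □

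We can now prove the main result.

**Theorem 4.** *Consider CLS-BB as defined in Section 2, with nonnegative costs, linear emissions and one carbon account. For every $0<\varepsilon\le1$, a deterministic algorithm either establishes infeasibility or returns a feasible solution of cost at most $1+\varepsilon$ times the optimum. Its running time is*

$$(MT)^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,|I|^{O(1)}.$$

*Proof.* A linear program with all steps open decides feasibility. Another, with only the steps of zero setup cost open, finds a solution of value zero if one exists. Assume from now on that the optimal value OPT is positive.

Put $\delta=1/\lceil100/\varepsilon\rceil$ and $K=3n/\delta$. The value OPT is a sum of setup costs plus the value of a linear program. It therefore lies between $2^{-\operatorname{poly}(|I|)}$ and $2^{\operatorname{poly}(|I|)}$. By trying polynomially many powers of two as scaling factors for $f$, $p$ and $h$, we may assume

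$$n/\delta\le\mathrm{OPT}\le2n/\delta.$$

Every trial produces only feasible solutions, and we return the best one found.

With the artificial step costs, an optimal solution is a plan on $(0,n]$ of cost

$$\mathrm{OPT}+n\le(1+\delta)\mathrm{OPT}\le K.$$

Construct the catalog of Property 5, and run Algorithm 1 from the state $(0,0)$ at position zero. By Theorem 2, the gate at position $n$ receives a plan of cost at most

$$(1+83\delta)(1+\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

By Theorems 2 and 3 and Property 5, each trial enumerates and solves $n^{O(\delta^{-1}\log^2(1/\delta))}$ linear programs, each with $O(n)$ variables and constraints.

It remains to bound the lengths of the numbers. The coefficient matrices consist of the scaled input data and the constants $0,\pm1$. Results of earlier programs enter only through right-hand sides. If we always take basic solutions, each program multiplies a common denominator of all stored numbers by an integer of polynomial length. All variables are bounded in absolute value by $2^{\operatorname{poly}(|I|)}$. The length of every stored number is thus at most a polynomial times the number of programs solved, and the running time follows. □

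**Remark 1.** Theorems 1 and 4 apply to each of the periodic, cumulative and global constraints, since these coincide when $T=1$. With capacities and an unrestricted number of resources, all three problems have a PTAS, and none has an FPTAS unless P = NP.

**Remark 2.** Theorem 4 also evaluates the single period production cost function of Koca and Köksalan (2021) within a factor $1+\varepsilon$ at any given quantity $X$. Take $T=1$, $d_1=X$, $h_1=0$ and the periodic constraint. If the solution produces more than $X$, scale all quantities down. This preserves the emission constraint and does not increase the cost.

## 7 Conclusion

We gave an approximation scheme for multi-mode capacitated lot sizing with nonnegative costs, linear emissions and one carbon account. It allows any number of resources, time-dependent data, and arbitrary banking and borrowing limits, and its solutions are exactly feasible. Under ETH, the exponent needed for this general model is within a polylogarithmic factor in $1/\varepsilon$ of the exponent needed for a single period.

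The scheme is a complexity result, and its constants are too large for direct use. We have not determined whether the factor $\log^2(2/\varepsilon)$ can be removed. The proof also does not cover rolling windows, several pollutants, or emissions caused by setups. The first two require more than two state variables. With the third, opening an additional resource can make a plan infeasible.
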